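\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sfb}{\mathsf{b}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Optimal Proportional Reinsurance for Gerber-Shiu Functions at Large Capital: When the Penalty Matters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimal Gerber-Shiu function of a Cram\'er-Lundberg process under dynamic proportional reinsurance, for a positive discount rate and continuous penalties bounded away from zero and infinity. For every continuous claim distribution $F$ with finite mean, the optimal retention converges for large capital to a limit that does not depend on the penalty (in one degenerate case, we show convergence in local mean). The value functions of any two penalties are asymptotically proportional under a Cram\'er type condition, and also for all heavy tails with $\int^\infty -y^{-2}\log(1-F(y))\,dy<\infty$. For the remaining distributions, under a regularity assumption on the hazard rate, we give a necessary and sufficient condition. Proportionality then fails exactly if a positive share of the optimal cost comes from single claims that cause ruin from arbitrarily high reserves. In that regime we find the exact asymptotics for penalties that have a limit in the surplus prior to ruin. The regime excludes Pareto claims, but contains exponentially tempered Pareto claims for suitable parameters.
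\end{abstract}

\section{Introduction and Preliminaries}
\subsection{Motivation}
A classical way to choose the retention of a well capitalized insurer is to maximize the adjustment coefficient, see \cite{waters} and \cite{hald}. For the undiscounted ruin probability and light tailed claims, dynamic control confirms this rule: the value function has a Cram\'er-Lundberg approximation and the optimal strategy converges to the static maximizer. We refer to \cite{hippschmidli} for investment, to \citet[Chapter 4]{schmidli08} for reinsurance and to \cite{klinge} for a recent model of prevention. Heavy tails, again without discounting, are treated in \cite{schmidli04}.

\cite{pt} replaced the ruin probability by the discounted penalty functions of \cite{gs}. They found that at small reserves the penalty can change the optimal strategy completely. For large reserves they made two assertions: the limiting retention does not depend on the penalty, and the penalty enters the asymptotics only through a constant factor. Their evidence consists of the Cram\'er-Lundberg approximation for \emph{constant} strategies and of computations with exponential claims.

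In this article we examine both assertions for the optimally controlled process. Without control, the second one belongs to light tails. For subexponential and convolution equivalent claims, a single claim can cause ruin from a very high reserve, so the behaviour of the penalty at infinity matters, see \cite{ak}, \cite{kkm}, \cite{tangwei} and \cite{gms}. Under optimal reinsurance the picture is different. The first assertion needs no tail condition at all (Theorem \ref{T1}). The second holds under a Cram\'er type condition and for every heavy tail with a finite logarithmic integral, which includes the Pareto, lognormal and Weibull distributions (Theorem \ref{T2}). It fails in a window \emph{between} these two classes. For regular distributions, in the sense of Section \ref{main}, we determine this window and the asymptotics inside it (Theorem \ref{T3} and Corollary \ref{C}).

The Cram\'er case is the discounted counterpart of the results cited above. To our knowledge the other cases are new. We use viscosity solutions as in \cite{am} and pass to limits in them as in \cite{bp}. The integral in our criterion has the form of Krein's integral from the moment problem, and the weight $e^{yq(y)}$ in Sections \ref{S4} and \ref{S5} comes from the subexponentiality criterion of \cite{pitman}.

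\subsection{The model}
Claims occur at the times $T_i$ of a Poisson process with intensity $\lambda$. Their heights $Y_i$ are independent of these times and are independent copies of a variable $Y$ with a continuous distribution $F$ on $(0,\infty)$ and finite mean. A strategy is a process $u=(u_t)$ with values in $[0,1]$ that is previsible for the filtration of the claims. The reserve is
\[
X_t=x+\int_0^t c(u_s)\,ds-\sum_{T_i\le t}u_{T_i}Y_i .
\]
The net premium rate $c$ is concave and continuously differentiable, with
\[
a:=-c(0)>0,\qquad c(1)>\lambda\E Y .
\]
This covers the expected value principle and, given enough moments, the variance and exponential principles. Note that $c'(0)>\lambda \E Y$ and that $c$ has a single zero $u_0\in(0,1)$, with $c'>0$ on $[0,u_0]$.

A \emph{penalty} is a continuous function $w$ on $[0,\infty)^2$ with bounds $0<\wl\le w\le\wu<\infty$. For $\delta>0$ and $\tau=\inf\{t:X_t\le0\}$ we set
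\[
\Phi^u_w(x)=\E_x\big[e^{-\delta\tau}w(X_{\tau-},|X_\tau|);\,\tau<\infty\big],\qquad V_w(x)=\inf_u\Phi_w^u(x).
\]
We often drop the index $w$, and $V_1$ belongs to $w\equiv1$. These assumptions are in force throughout. The letter $C$ denotes constants that may change from line to line.

Write $\Fb=1-F$, $Q=-\log\Fb$, $M(v)=\E e^{vY}$, $M'(v)=\E[Ye^{vY}]$ and $\alpha=\sup\{v:M(v)<\infty\}\in[0,\infty]$. The claims are heavy tailed if $\alpha=0$. Finally, let
\[
\kappa(u,s)=\lambda(M(us)-1)-c(u)s,\qquad \gamma=\sup\{s\ge0:\kappa(u,s)\le\delta\text{ for some }u\}.
\]

\begin{lemma}\label{static}
We have $0<\gamma<\infty$. There is $u^*\in[0,1]$ with $\kappa(u^*,\gamma)=\delta$ and $\kappa(u,\gamma)>\delta$ for $u\neq u^*$. It satisfies $u^*\gamma\le\alpha$ and
\begin{equation}\label{foc}
\lambda M'(u^*\gamma)\le c'(u^*),\qquad \lambda u^*M'(u^*\gamma)-c(u^*)\ge\delta/\gamma .
\end{equation}
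Moreover, $u^*=0$ if and only if $\alpha=0$, and then $\gamma=\delta/a$.
\end{lemma}
\begin{proof}
The set $\{\kappa\le\delta\}$ contains $(0,\delta/a)$ and is closed by Fatou's lemma. It is bounded, because $\kappa(u,s)\ge|c(u_0/2)|s$ for $u\le u_0/2$ and $M$ grows superlinearly. So $\gamma$ is attained. If $\kappa(u,\gamma)<\delta$ for some $u$, we could increase $s$ while keeping $us$ fixed. Hence $\min_u\kappa(u,\gamma)=\delta$, and the minimizer is unique by strict convexity. For $u^*>0$, the left derivative in $u$ gives the first inequality in \eqref{foc}. Convexity in $s$ gives the second. The remaining claims follow from $c'(0)>\lambda\E Y$.
\end{proof}

\subsection{Properties of the value function}
We use three basic facts from \citet[Lemmas 1.1 and 1.3 and equation (2)]{pt}. The function $V\le\wu$ is Lipschitz continuous. Full reinsurance shows that
\begin{equation}\label{mono}
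V(x+t)\le e^{-\delta t/a}V(x),\qquad t\ge0 .
\end{equation}
The dynamic programming principle $V(x)=\inf_u\E_x[e^{-\delta(\sigma\wedge\tau)}V(X_{\sigma\wedge\tau})]$ holds for stopping times $\sigma$, where $V(X_\tau)$ stands for the penalty.

Let $V[x,z]=V(x-z)$ for $z<x$ and $V[x,z]=w(x,z-x)$ for $z\ge x$. Since $F$ is continuous, $\E V[x,uY]$ is continuous in $(x,u)$.

If $s$ is large and then $\eps$ is small, we have $\lambda\E\min(e^{suY},1/\eps)-c(u)s\ge\lambda+\delta$ for all $u$. Dynkin's formula then gives $V(x)\ge\eps\wl e^{-sx}>0$. So we may define $p=-V'/V$ and
\[
J(x,u)=\frac{\E V[x,uY]}{V(x)},\qquad H(x,s)=\min_{u\in[0,1]}\{\lambda J(x,u)-c(u)s\}-\lambda-\delta .
\]

If two penalties bounded by $\wu$ agree on $[0,K]^2$, their costs can differ only if the reserve or some claim exceeds $K$. Therefore
\begin{equation}\label{local}
|V_w(x)-V_{w'}(x)|\le\wu\big(e^{-\delta(K-x)/\max c}+\lambda\Fb(K)/\delta\big).
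\end{equation}

\begin{lemma}\label{visc}
If $\varphi\in C^1$ and $V-\varphi$ has a local minimum at $x>0$, then
\[
\min_u\{c(u)\varphi'(x)+\lambda\E V[x,uY]\}\le(\lambda+\delta)V(x).
\]
At a local maximum the reverse inequality holds. Wherever $V$ is differentiable, the Hamilton-Jacobi-Bellman (HJB) equation $H(x,p(x))=0$ holds.
\end{lemma}
\begin{proof}
Strategies are deterministic up to $T_1$. With $x_t=x+\int_0^tc(u_s)ds$, dynamic programming at $t\wedge T_1$ gives, as $t\downarrow0$,
\[
\inf_u\Big\{V(x_t)-V(x)+\int_0^t\big(\lambda\E V[x,u_sY]-(\lambda+\delta)V(x)\big)ds\Big\}=o(t).
\]
Bound $V(x_t)-V(x)$ by $\varphi(x_t)-\varphi(x)$, or expand it, and divide by $t$.
\end{proof}

For $K>0$ and $f\in C^1[K,\infty)$, put
\begin{align*}
\LL_K^uf(x)={}&c(u)f'(x)-(\lambda+\delta)f(x)+\lambda\E[f(x-uY);\,x-uY>K]\\
&+\lambda\E\big[V[x,uY];\,x-uY\le K\big].
\end{align*}

\begin{lemma}\label{comp}
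Let $f(\infty)=0$. If $f(K)\le V(K)$ and $\LL^u_Kf(x)\ge0$ for all $x>K$ and all $u$, then $f\le V$ on $[K,\infty)$. If $f(K)\ge V(K)$ and every $x>K$ admits some $u$ with $\LL^u_Kf(x)\le0$, then $f\ge V$ on $[K,\infty)$.
\end{lemma}
\begin{proof}
In the first case, suppose that $f-V$ has a maximum $m>0$, attained at $x>K$. For the minimizing $u$ of Lemma \ref{visc} we get $0\le\LL_K^uf(x)\le-(\lambda+\delta)m+\lambda m<0$, a contradiction. The second case is symmetric.
\end{proof}

Lower bounds come from truncated claims. Define
\[
\kappa_t(u,s)=\lambda(\E e^{s\min(uY,t)}-1)-c(u)s,\qquad\Delta(t)=\delta-\min_u\kappa_t(u,\gamma).
\]
The continuous functions $\kappa_t(\cdot,\gamma)$ increase to $\kappa(\cdot,\gamma)$, so their minima over compact sets converge. Thus $\Delta$ is continuous and decreases to $0$. For $t_0>0$ with $\Delta(t_0)\le\delta/2$, let
\[
s(t)=\frac{\gamma\delta}{\delta-\Delta(t\vee t_0)},\qquad\beta(t)=\exp\Big(-\int_0^{t\vee0}s(z)\,dz\Big).
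\]
Then $0\le s(t)-\gamma\le2\gamma\Delta(t\vee t_0)/\delta$.

\begin{lemma}\label{barrier}
Let $0<A\le\wl$ and $x_1>-t_0$. If $A\beta(x-x_1)\le V(x)$ holds on $(0,x_1+t_0]$, it holds for all $x>0$. Furthermore, for $\eps>0$, $x>0$ and $z\ge0$,
\begin{equation}\label{apriori}
C^{-1}\beta(x)\le V(x)\le Ce^{-\gamma x},\qquad V[x,z]\le C_\eps e^{(\gamma+\eps)z}V(x).
\end{equation}
In particular, $x^{-1}\log V(x)\to-\gamma$.
\end{lemma}
\begin{proof}
Write $\A^ug=c(u)g'+\lambda\E g(\cdot-uY)-(\lambda+\delta)g$. The function $s(\cdot)$ is nonincreasing, and $\kappa_t(u,\cdot)$ is convex and vanishes at $0$. Hence, for $t\ge t_0$,
\[
\frac{\A^u\beta(t)}{\beta(t)}\ge\kappa_t(u,s(t))-\delta\ge\frac{s(t)}\gamma\kappa_t(u,\gamma)-\delta\ge0 .
\]
Lemma \ref{comp} with $K=x_1+t_0$ gives the first claim. The choice $x_1=x-t_0$, $A=V(x)\wl/\wu$ yields $V(x+z)\ge(\wl/\wu)\beta(z+t_0)V(x)$. This implies the first and the last inequality in \eqref{apriori}. For the middle one, apply Lemma \ref{comp} to $\wu e^{-\gamma(x-1)}$ with $K=1$ and $u=u^*$.
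\end{proof}

\section{Main Results}\label{main}
The \emph{optimal retention} $u_w(x)$ is any measurable choice of a minimizer in the HJB equation. It is defined where $V_w$ is differentiable, and limits of $u_w$ and $p$ are taken along these points.

\begin{theorem}\label{T1}
For every $F$, every penalty $w$ and every $t\in\R$, we have $V_w(x+t)/V_w(x)\to e^{-\gamma t}$ as $x\to\infty$. Unless $c(u^*)=0$ and $u^*\gamma=\alpha$ hold simultaneously,
\[
V_w'(x)/V_w(x)\to-\gamma\qquad\text{and}\qquad u_w(x)\to u^* .
\]
In the exceptional case, $\int_x^{x+1}|u_w(z)-u^*|\,dz\to0$.
\end{theorem}

Let $x_n\to\infty$. Strategies $u^n$ are called \emph{asymptotically optimal} if $\Phi_w^{u^n}(x_n)/V_w(x_n)\to1$. Such strategies exist by the definition of $V_w$. Their \emph{ruin laws} are the probability measures
\[
\pi_n(A)=\frac{\E_{x_n}\big[e^{-\delta\tau}w(X_{\tau-},|X_\tau|);\,\tau<\infty,\ (X_{\tau-},|X_\tau|)\in A\big]}{\Phi^{u^n}_w(x_n)} ,
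\]
which show where the cost arises. We consider two properties of the model.
\begin{itemize}
\item[(U)] For every penalty $w$, the ratio $V_w(x)/V_1(x)$ converges as $x\to\infty$.
\item[(T)] For every penalty and every asymptotically optimal sequence, the ruin laws are tight.
\end{itemize}
The limit in (U) lies in $[\wl,\wu]$, so (U) says that the penalty enters only through a constant. Property (T) says that ruin by a single very large retained claim makes a negligible contribution to the cost.

We call $F$ \emph{regular} if, for large $y$, it has a continuously differentiable hazard rate $q=Q'$ such that $-q'$ is regularly varying and $\liminf_{y\to\infty}(-y^2q'(y))>2$.

\begin{theorem}\label{T2}
Properties (U) and (T) hold in each of the following cases:
\begin{itemize}
\item[(i)] $u^*\gamma<\alpha$ or $u^*=1$;
\item[(ii)] $\int_1^\infty Q(y)y^{-2}\,dy<\infty$;
\item[(iii)] $F$ is regular and $\lambda M'(u^*\gamma)=c'(u^*)$.
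\end{itemize}
In cases (i) and (iii), $e^{\gamma x}V_w(x)$ has a limit in $(0,\infty)$.
\end{theorem}

Cases (i) and (ii) require no regularity. By Lemma \ref{static}, a regular distribution is left out by Theorem \ref{T2} exactly if
\begin{equation}\label{B}
u^*\gamma=\alpha,\qquad u^*<1,\qquad\chi:=c'(u^*)-\lambda M'(\alpha)>0,\qquad\int_1^\infty\frac{Q(y)}{y^2}\,dy=\infty .
\end{equation}

\begin{theorem}\label{T3}
Let $F$ be regular and assume \eqref{B}. Let $h$ be the function obtained from the ordinary differential equation \eqref{ode} in Lemma \ref{hlemma}, which does not involve the penalty. Suppose that $w_\infty(z)=\lim_{x\to\infty}w(x,z)$ exists for every $z$, and set
\[
I_0(w)=\int_0^\infty e^{-\gamma z}w_\infty(z)\,dz,\qquad I(w)=I_0(w)+\int_0^\infty e^{\gamma s}V_w(s)\,ds .
\]
Then $I(w)<\infty$ and
\begin{equation}\label{exact}
V_w(x)\sim\frac{e\lambda\gamma}{\chi}\,I(w)\,h(x),\qquad x\to\infty .
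\end{equation}
For every asymptotically optimal sequence,
\begin{equation}\label{escape}
\lim_{K\to\infty}\limsup_{n\to\infty}\Big|\pi_n\big((K,\infty)\times[0,\infty)\big)-\frac{I_0(w)}{I(w)}\Big|=0 .
\end{equation}
Finally, there is a penalty $w'$ with values in $[1,2]$ for which $V_{w'}/V_1$ has no limit.
\end{theorem}

\begin{corollary}\label{C}
For regular $F$, properties (U) and (T) are equivalent, and they fail if and only if \eqref{B} holds. In particular, for regular heavy tailed $F$ they hold if and only if $\int_1^\infty Q(y)y^{-2}dy<\infty$, whatever $c$, $\lambda$ and $\delta$ are.
\end{corollary}
\begin{proof}
Combine Theorems \ref{T2} and \ref{T3}. For $\alpha=0$, the first three conditions in \eqref{B} hold because $u^*=0$ and $c'(0)>\lambda\E Y$.
\end{proof}

\begin{remark}\label{ev}
Under the expected value principle, $c(u)=\lambda\E Y\,(\eta-\theta+u(1+\theta))$ with $0<\eta<\theta$. The first three conditions in \eqref{B} are then equivalent to
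\[
\alpha<\infty,\qquad M'(\alpha)<(1+\theta)\E Y,\qquad\kappa(1,\alpha)<\delta .
\]
Indeed, under the middle condition $\kappa(\cdot,s)$ decreases as long as it is finite. So $u^*=\min(1,\alpha/\gamma)$, and $\gamma>\alpha$ is equivalent to $\kappa(1,\alpha)<\delta$.
\end{remark}

\section{Convergence of the Optimal Retention}\label{S3}
We start with a Tauberian lemma for the constant strategy $u^*$. Inequalities for $\A^ug$ are meant in the sense of distributions.

\begin{lemma}\label{taub}
Let $\alpha>0$. Let $g:\R\to(0,\infty)$ be nonincreasing and integrable at $+\infty$, and let $Z(t)=e^{\gamma t}g(t)$ be bounded on every half-line $(-\infty,T]$.
\begin{itemize}
\item[(a)] If $Z$ is bounded and $\A^{u^*}g\ge0$ on $(0,\infty)$, then $Z(+\infty)$ exists.
\item[(b)] If $\A^{u^*}g\ge0$ on $\R$, then $\ell=Z(-\infty)$ exists. If also $Z\ge\ell$, then $Z\equiv\ell$.
\end{itemize}
\end{lemma}
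\begin{proof}
Let $\Gamma$ be the signed measure on $[0,\infty)$ with an atom $-c(u^*)$ at $0$ and density $\lambda\E[e^{\gamma u^*Y};u^*Y>z]$ for $z>0$. By \eqref{foc} it is finite and has positive total mass. From $\kappa(u^*,\gamma)=\delta$ we get
\[
(\Gamma*Z)'=-e^{\gamma t}\A^{u^*}g,\qquad\int e^{-\gamma z}\,\Gamma(dz)=\delta/\gamma .
\]
For $\xi\ne0$, the real part of $i\xi\int e^{i\xi z}\Gamma(dz)$ is $\lambda\E[e^{\gamma u^*Y}(\cos(\xi u^*Y)-1)]<0$. So the Fourier transform of $\Gamma$ has no zeros.

Wiener's Tauberian theorem \citep[Section 4.8]{bgt} states: if $Z$ is bounded and $k*Z\to\ell\int k$ at infinity for one $k\in L^1$ whose Fourier transform has no zeros, then the same holds for all $k\in L^1$. In case (a), $\Gamma*Z$ is bounded and agrees a.e.\ on $(0,\infty)$ with a monotone function. Take for $k$ the convolution of $\Gamma$ with a Gaussian density. Then the averages of $Z$ over intervals of any fixed length converge to a common limit. Since $g$ is monotone, $Z$ converges.

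In case (b), the same argument for $Z\mathbf 1_{(-\infty,0]}$ at $-\infty$ gives the limit $\ell$. As $\Gamma*Z$ is nonincreasing, $\Gamma*(Z-\ell)\le0$ a.e. If $Z\ge\ell$, then for every $T$
\[
0\ge\int_T^\infty e^{-\gamma t}\,\Gamma*(Z-\ell)(t)\,dt\ge\frac\delta\gamma\int_T^\infty e^{-\gamma t}(Z(t)-\ell)\,dt .
\]
So $Z=\ell$ a.e., and everywhere by monotonicity of $g$.
\end{proof}

\begin{lemma}\label{cramer}
If $\alpha>0$ and $\Delta$ is integrable, then $e^{\gamma x}V_w(x)$ has a limit $C(w)\in(0,\infty)$. This applies if $u^*\gamma<\alpha$ or $u^*=1$.
\end{lemma}
\begin{proof}
Extend $V$ by $\wu$ to $(-\infty,0]$. By the HJB equation and \eqref{apriori}, Lemma \ref{taub}(a) applies, and the limit is positive because $\beta(x)\ge C^{-1}e^{-\gamma x}$. For $\bar u\ge u^*$ we have
\begin{equation}\label{restr}
\Delta_{\bar u}(t):=\delta-\min_{u\le\bar u}\kappa_t(u,\gamma)\le\lambda\E[e^{\gamma\bar uY};\,\bar uY>t],
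\end{equation}
which is integrable if $M'(\bar u\gamma)<\infty$. By \eqref{foc}, this holds for $\bar u=u^*$, which settles the case $u^*=1$. If $u^*<1$ and $u^*\gamma<\alpha$, choose $\bar u\in(u^*,1]$ with $\bar u\gamma<\alpha$. For large $t$ we have $\min_{u\ge\bar u}\kappa_t(u,\gamma)>\delta$, and so $\Delta(t)=\Delta_{\bar u}(t)$.
\end{proof}

\begin{lemma}\label{ratio}
If $\alpha>0$, then $V(x+t)/V(x)\to e^{-\gamma t}$, locally uniformly in $t$.
\end{lemma}
\begin{proof}
By Lemma \ref{cramer} we may assume $u^*\gamma=\alpha$. We first show that for every $s\in(0,\gamma)$ there is $A$ with
\begin{equation}\label{reverse}
V(x+z)\le Ae^{-sz}V(x),\qquad x>0,\ z\ge0 .
\end{equation}
Since $\kappa(u^*,s)<\delta$, we can choose $u<u^*$ with $\kappa(u,s)<\delta$, and $s'>\gamma$ with $us'<\alpha$. Let $f(x+z)=Ae^{-sz}V(x)$. By \eqref{apriori}, $V[x+z,uY]\le Ce^{s'(uY-z)}V(x)$ on $\{uY\ge z\}$. Hence $\LL_x^uf/f\le\kappa(u,s)-\delta+\lambda CM(us')/A$, which is negative for large $A$. Lemma \ref{comp} gives \eqref{reverse}.

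Now let $x_n\to\infty$ and $g_n(t)=V(x_n+t)/V(x_n)$. By \eqref{apriori} and Helly's theorem, a subsequence converges to a positive, nonincreasing, right continuous function $g$ at its continuity points. By \eqref{mono}, $g$ is integrable at $+\infty$. We have to show that $Z(t)=e^{\gamma t}g(t)$ equals $1$.

By monotonicity, $\liminf g_n(t_n)\ge g(t)$ whenever $t_n\to t$, and $g_n(t_n)\to g(t)$ for some such sequence. Suppose that $g-\varphi$ has a local minimum at $t$, which we may take to be strict. Then $g_n-\varphi$ has local minima at points $t_n\to t$ with $g_n(t_n)\to g(t)$. Lemma \ref{visc} and Fatou's lemma give some $u$ with
\[
c(u)\varphi'(t)+\lambda\E g(t-uY)\le(\lambda+\delta)g(t).
\]
By \eqref{reverse}, this expectation is infinite for $u>u^*=\alpha/\gamma$. So $u\le u^*$. Since $g$ is lower semicontinuous, the proof of Lemma \ref{comp} now yields the following. If $f\le g$ on $(-\infty,K]$, $f\in C^1[K,\infty)$, $f(\infty)=0$ and $\A^uf\ge0$ on $(K,\infty)$ for all $u\le u^*$, then $f\le g$ on $\R$.

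Build $\beta$ from the integrable function $\Delta_{u^*}$ of \eqref{restr} instead of $\Delta$, and take $f=g(t)\beta(\cdot-t+t_0)$ and $K=t$. This gives $g(t+z)\ge C^{-1}e^{-\gamma z}g(t)$, so $Z$ is bounded on left half-lines.

For $u<u^*$, the HJB equation and dominated convergence, based on \eqref{apriori}, give $\A^ug\ge0$. As $\E g(\cdot-uY)\le\E g(\cdot-u^*Y)$, we may let $u\uparrow u^*$ and obtain $\A^{u^*}g\ge0$. By Lemma \ref{taub}(b), $\ell=Z(-\infty)$ exists. Comparison with $f(t)=\ell'e^{-\gamma t}$ for $0<\ell'<\ell$ shows $Z\ge\ell$. Hence $Z\equiv\ell$, and $\ell=1$ because $g(0)\le1\le g(0-)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
If $x_n\to\infty$ and $u_n\to u$, then $\liminf J(x_n,u_n)\ge M(u\gamma)$. This follows from Fatou's lemma, together with Lemma \ref{ratio} if $\alpha>0$ and \eqref{mono} if $\alpha=0$. If $u=0$ or $u\gamma<\alpha$, then $J(x,u)\to M(u\gamma)$ by \eqref{apriori}. Since $M$ is left continuous, we conclude that
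\[
H(x,s)\to H_\infty(s):=\min_u\{\lambda M(u\gamma)-c(u)s\}-\lambda-\delta ,
\]
locally uniformly in $s$. Also, if $s_n\to s$, then limit points of minimizers for $H(x_n,s_n)$ are minimizers for $H_\infty(s)$. The functions $H(x,\cdot)$ and $H_\infty$ are concave. At $s=\gamma$ the only minimizer is $u^*$, so $H_\infty(\gamma)=0$ and $H_\infty'(\gamma)=-c(u^*)$. In particular, $p(x)\to\gamma$ implies $u_w(x)\to u^*$.

Let $c(u^*)\neq0$, which includes the case $\alpha=0$. Choose $s_+$ and $s_-$ arbitrarily close to $\gamma$, on opposite sides, with $H_\infty(s_+)>0>H_\infty(s_-)$. The same inequalities hold for $H(x,\cdot)$ if $x$ exceeds some $x_0$. By Lemma \ref{visc}, $e^{s_+x}V(x)$ has no local minimum on $(x_0,\infty)$, so it is eventually monotone. By Lemma \ref{barrier}, it is eventually increasing if $s_+>\gamma$ and eventually decreasing if $s_+<\gamma$. So for large $x$, $p(x)$ does not lie beyond $s_+$. It does not lie beyond $s_-$ either, since $H(x,\cdot)<0$ there by concavity. Thus $p(x)\to\gamma$, which also gives the ratio limit for $\alpha=0$.

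Let $c(u^*)=0$. Then $u^*$ yields the value $0$ for every $s$. So $H_\infty\le0$, and by strict convexity $u^*$ is the only minimizer at every zero $s\ge0$ of $H_\infty$. If $u^*\gamma<\alpha$, the first order condition $\lambda\gamma M'(u^*\gamma)=c'(u^*)s$ shows that $\gamma$ is the only zero. Concavity then gives $p(x)\to\gamma$. If $u^*\gamma=\alpha$, we still have $u_w\to u^*$ along each set $\{p\le L\}$. By Lemma \ref{ratio}, the complement of this set has measure at most $(\gamma+o(1))/L$ in $[x,x+1]$.
\end{proof}

\begin{remark}\label{unif}
For $\alpha=0$, the limits $p\to\gamma$ and $u_w\to0$ are uniform in $w$. Indeed, \eqref{mono} gives $p\ge\gamma$ and $J(x,u)\ge\E[e^{\gamma uY};uY<x]$. So for $s_+>\gamma$ we have $H(x,s_+)>0$ beyond some $x_0$ that is independent of $w$. The function $e^{s_+x}V(x)$ tends to infinity and has no local minimum there, so it increases on all of $(x_0,\infty)$. Thus $p\le s_+$ on $(x_0,\infty)$. The HJB equation then bounds $J(x,u_w(x))$ uniformly, which forces $u_w\to0$ uniformly.
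\end{remark}

\section{Penalties that Enter only through a Constant}\label{S4}
Under (ii) we do not compare $V$ with an explicit function. Instead we show that, on its way to ruin, the reserve hits most high levels exactly. This allows us to compare two penalties level by level.

\begin{lemma}\label{krein}
Under (ii), $V_{w'}(x)/V_w(x)$ converges as $x\to\infty$, uniformly over all penalties $w,w'$ with values in a given interval $[\wl,\wu]$.
\end{lemma}
\begin{proof}
Condition (ii) implies $\alpha=\liminf Q(y)/y=0$, so $\gamma=\delta/a$. By Remark \ref{unif}, all estimates below are uniform in the penalties. For almost all large $x$,
\[
p(x)=\max_{u\le u_0/2}\frac{\lambda+\delta-\lambda J(x,u)}{|c(u)|}.
\]
The right hand side is continuous, so $V=V_w$ is $C^1$ for large $x$. Let $u(x)\le u_0/2$ be the smallest optimal retention, a Borel function of $x$.

\emph{Step 1: the retention is small.} As $c(u(x))<0$, the HJB equation gives $\lambda J(x,u(x))\le\lambda+\delta$. Hence $\Fb(x/u(x))\le CV(x)\le Ce^{-\gamma x}$, and $Q(x/u(x))\ge\gamma x/2$ for large $x$. By Fubini's theorem, for large $K$,
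\begin{equation}\label{uint}
\int_K^\infty\frac{u(x)}x\,dx=\int_K^\infty\!\!\int_{x/u(x)}^\infty\frac{dy}{y^2}\,dx\le\frac2\gamma\int_K^\infty\frac{Q(y)}{y^2}\,dy .
\end{equation}

\emph{Step 2: jumps cover little distance.} Use the strategy $u(X_{t-})$ up to $\sigma_K=\inf\{t:X_t\le K\}$. The drift is at most $c(u_0/2)<0$. So the path between claims is obtained by inverting $\int dx/|c(u(x))|$, and $\sigma_K$ is bounded. By the HJB equation, $e^{-\delta t}V(X_t)/V(x)$ is a bounded martingale up to $\sigma_K$. Taking it as a density defines a measure $\tilde\Pro_x$. Under $\tilde\Pro_x$ the drift is unchanged, and downward jumps from a level $x$ have the intensity
\[
\nu_x(dz)=\lambda\frac{V[x,z]}{V(x)}\,\Pro(u(x)Y\in dz),
\]
see \cite{pr} for this change of measure.

Define $d$ by $e^{\gamma d}=1+\wu/\wl$. For large $K$, set $S(x)=V(x-d)/V(x)$ for $x\ge K/2$ and $S(x)=e^{\gamma d}$ for $x<K/2$. Then $S\ge e^{\gamma d}$, and $\sup S\to e^{\gamma d}$ as $K\to\infty$. We claim that for $x\ge K$ and $z\ge0$,
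\begin{equation}\label{shift}
V\big[x-d,\,z(1-2d/x)\big]\le V[x,z]\big(S(x-z)-\min(1,z/x)\big).
\end{equation}
For $z\le x/2$, \eqref{mono} bounds the left hand side by $V(x-z)S(x-z)e^{-2\gamma dz/x}$. The claim follows, since by concavity
\[
S(x-z)(1-e^{-2\gamma dz/x})\ge e^{\gamma d}(1-e^{-\gamma d})\,2z/x\ge z/x .
\]
For $x/2<z<x$ the left hand side is at most $V(x-z)$, and for $z\ge x$ it is at most $\wu\le(\wu/\wl)V[x,z]$. In both cases \eqref{shift} follows from $S-1\ge\wu/\wl$.

Take the HJB inequality at $x-d$ for the retention $u(x)(1-2d/x)$, and subtract $S(x)$ times the HJB equation at $x$. The two premium rates differ by at most $Cu(x)/x$. After division by $V(x)$, \eqref{shift} gives
\[
\int\min(1,z/x)\,\nu_x(dz)\le c(u(x))S'(x)+\int\big(S(x-z)-S(x)\big)\nu_x(dz)+C\frac{u(x)}x .
\]
Let $\Sigma=\sum_{t\le\sigma_K}\min\big(1,(X_{t-}-X_t)/X_{t-}\big)$. The path decreases at a speed of at least $|c(u_0/2)|$. So Dynkin's formula under $\tilde\Pro_x$ and \eqref{uint} yield
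\[
\tilde\E_x\Sigma\le\eps_K:=\sup S-e^{\gamma d}+C\int_K^\infty\frac{Q(y)}{y^2}\,dy\qquad\text{for all }x>K,
\]
and $\eps_K\to0$ as $K\to\infty$.

\emph{Step 3: comparison.} Let $x>2K$. A jump from $X_{t-}\le4K$ has length at most $4K(X_{t-}-X_t)/X_{t-}$. A jump from $X_{t-}>4K$ that meets $[K,2K]$ contributes at least $1/2$ to $\Sigma$. So the set of levels $l\in[K,2K]$ with $X_{\sigma_l}<l$ has measure at most $4K\Sigma$. By Markov's inequality, $\tilde\Pro_x(X_{\sigma_l}<l)\le12\eps_K$ for all $l\in[K,2K]$ outside a set of measure at most $K/3$.

Both $R=V_{w'}/V_w$ and $w'/w$ lie between $\wl/\wu$ and $\wu/\wl$. Apply dynamic programming for $w'$ with the above strategy and the stopping time $\sigma_l$. For the levels just described, this gives
\[
R(x)\le R(l)+(\wu/\wl)\,\tilde\Pro_x(X_{\sigma_l}<l)\le R(l)+o(1),\qquad K\to\infty .
\]
Interchanging $w$ and $w'$, we get $1/R(x')\le1/R(l)+o(1)$ for any $x'>2K$, again outside a set of measure at most $K/3$. Some level $l$ satisfies both inequalities. Hence $R(x)\le R(x')+o(1)$, uniformly in $x,x'>2K$.
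\end{proof}

For (iii), and again in Section \ref{S5}, we need some consequences of regularity. Fix a large $y_0$, set $q=q(y_0)$ on $(0,y_0)$, and define
\[
D(y)=Q(y)-yq(y),\qquad\mu(dy)=e^{yq(y)}F(dy).
\]
On $(y_0,\infty)$ the measure $\mu$ has the density $qe^{-D}$.

\begin{lemma}\label{reg}
Let $F$ be regular with $\int_1^\infty Q(y)y^{-2}dy=\infty$. Then $q$ decreases to $\alpha$ and is slowly varying, $Q(y)\sim yq(y)$, and $qD\to\infty$. For some $\zeta\in(0,1)$ we have $D(y)\ge(2+\zeta)\log y$ for large $y$, so $\mu$ has a finite mean. Moreover, at least one of the following holds:
\begin{itemize}
\item[(a)] $\mu$ has a finite second moment;
\item[(b)] $\alpha>0$, and $D(y)$ and $Q(y)-\alpha y$ are slowly varying.
\end{itemize}
\end{lemma}
\begin{proof}
We use Karamata's theorem \citep[Section 1.5]{bgt}. The limit of $q$ is $\lim Q(y)/y=\alpha$, and the bound on $D$ follows from $D'=-yq'$. The index $r$ of $-q'$ lies in $[-2,-1]$. If $\alpha=0$, then $r=-1$, since otherwise $q$ has a negative index and the integral is finite. In that case $q$ is slowly varying and $D$ has index $1$. If $\alpha>0$, the claims on $q$ and $qD$ are clear. Finally, for $r>-2$ the function $D$ has a positive index, which gives (a), while $r=-2$ gives (b).
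\end{proof}

\begin{lemma}\label{crit}
Under (iii), $\alpha>0$ and $\Delta$ is integrable.
\end{lemma}
\begin{proof}
Since $c'(0)>\lambda\E Y$, we have $u^*>0$ and $\alpha>0$. By Lemma \ref{cramer} and \eqref{restr}, it remains to consider $u^*\gamma=\alpha$ and retentions $u>u^*$. Put $\xi=(u-u^*)\gamma$. Concavity of $c$ and $c'(u^*)=\lambda M'(\alpha)$ give
\[
\frac{\delta-\kappa_t(u,\gamma)}\lambda\le\int_t^\infty(1+\xi y)\,\mu(dy)-\E\big[(e^{\xi Y}-1-\xi Y)e^{\alpha Y};\,Y\le t\big].
\]
In case (a) of Lemma \ref{reg}, the first term is integrable in $t$ even for $\xi=\gamma$. In case (b), it is $O(t^{-1-\zeta/2})$ for $\xi\le t^{\zeta/2-1}$. For larger $\xi$ and large $t$, the claims in $(t/2,t]$ contribute at least $\exp(t^{\zeta/2}/2-Q(t)+\alpha t)$ to the expectation. This tends to infinity, so the right hand side is negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
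Lemmas \ref{cramer}, \ref{krein} and \ref{crit} give everything except (T). Let $\psi_K$ be continuous with values in $[0,1]$, equal to $0$ on $[0,K]^2$ and to $1$ outside $[0,K+1]^2$. Put $w_K=w(1-\psi_K/2)$. For an asymptotically optimal sequence,
\[
V_{w_K}(x_n)\le\Phi_w^{u^n}(x_n)\Big(1-\frac12\int\psi_K\,d\pi_n\Big).
\]
So it suffices to show $\lim_{K\to\infty}\lim_{x\to\infty}V_{w_K}(x)/V_w(x)=1$. Under (ii), the uniformity in Lemma \ref{krein} lets us exchange the limits, and \eqref{local} gives the claim.

Under (i) or (iii), $\Delta$ is monotone and integrable. Given $\eps\in(0,1)$, we can therefore choose $t_0$ so large that $1-\eps\le e^{\gamma t}\beta(t)\le1$ for $t\ge0$. Then choose $x_1$ so large that $A=(1-\eps)C(w)e^{-\gamma x_1}\le\wl/2$ and $V_w(x)>Ae^{-\gamma(x-x_1)}$ on $[x_1,x_1+t_0]$. By \eqref{local}, the last inequality also holds for $V_{w_K}$ if $K$ is large. Monotonicity and Lemma \ref{barrier} now give $C(w_K)\ge(1-\eps)^2C(w)$.
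\end{proof}

\section{Ruin by a Single Claim}\label{S5}
In this section $F$ is regular and \eqref{B} holds. Since $\chi>0$, the claims of ordinary size would justify a retention above $u^*$. What limits the retention are claims that take away almost the whole reserve. The function $h$ balances these two effects.

The ordinary claims are described by
\[
\sM(v)=\E e^{Y\min(v,q(Y))},\qquad\sG(u,s)=\lambda(\sM(us)-1)-c(u)s-\delta .
\]
As $\mu$ has a finite mean, $\sM$ is $C^1$ on $(-\infty,q(y_0))$, with derivative $\E[Ye^{vY};q(Y)>v]$. It agrees with $M$ on $(-\infty,\alpha]$. At $(u^*,\gamma)$ we have $\sG=0$, $\partial_u\sG=-\gamma\chi<0$ and, by \eqref{foc}, $\partial_s\sG>0$. The implicit function theorem gives $P_0>\gamma$ and a $C^1$ function $\sfb:[\gamma,P_0]\to[u^*,1)$ with
\[
\sG(\sfb(s),s)=0,\qquad\sfb(\gamma)=u^*,\qquad\sfb'>0 .
\]
By regularity, $q_1(y)=q(y)-1/y$ eventually has a negative derivative and decreases to $\alpha$. For a large $x_0$, consider the equation
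\begin{equation}\label{ode}
P'=-\frac1{y\,\sfb'(P)}\Big(\frac{bP}{q_1(y)}-1\Big),\quad P(x_0)=P_0,\qquad\text{where }b=\sfb(P),\ y=\frac xb .
\end{equation}
From now on $P$, $b$ and $y$ are functions of $x$.

\begin{lemma}\label{hlemma}
Equation \eqref{ode} has a solution on $[x_0,\infty)$ that decreases to $\gamma$. The function $h(x)=y\Fb(y)$ satisfies $h'=-Ph$. We have $q(y)/b\to\gamma$, the function $y$ is regularly varying with index $1$, and $\int^\infty dx/y=\infty$. With $B=-\log h-xP$,
\begin{equation}\label{hest}
\int^\infty e^{-B(x)}\,dx<\infty,\qquad\sup_{[x/2,x]}|P'|\,\int_0^yz^2\,\mu(dz)=o(1/y).
\end{equation}
\end{lemma}
\begin{proof}
A local solution exists by Peano's theorem, and $h'=-Ph$ follows by differentiation. For large $x_0$, the function $bP-q_1(y)$ starts positive. At a first zero we would have $P'=0$, so its derivative would be $-q_1'(y)/b>0$, which is impossible. Hence $P$ decreases. Since $h'=-Ph$, the function $y$ is bounded on bounded intervals. There $bP>q_1(y)$ stays away from $\alpha$, so $P$ stays away from $\gamma$ and the solution is global.

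By Lemma \ref{reg}, $-\log h\sim Q(y)\sim xq(y)/b$, so $q(y)/b\to P(\infty)$. Thus $\sfb(P(\infty))P(\infty)=\alpha$, which means $P(\infty)=\gamma$. As $q_1\sim q$, equation \eqref{ode} gives $P'=o(1/y)$. From $Q(y)\sim\gamma x$ we see that $y$ has index $1$. The integral of $dx/y=q_1(y)\,dy/(Py)$ diverges by \eqref{B}.

Next, \eqref{ode} can be written as
\begin{equation}\label{Beq}
B'=-xP'=\frac{b}{\sfb'(P)q_1(y)}\cdot\frac{D(y)-\log y+1-B}{y},
\end{equation}
where the first factor has a limit in $(0,\infty)$. If $x$ is large and $B\le(1+\zeta/2)\log x$, the last numerator is at least $D(y)/C$. Then $xB'\ge bD(y)/C$, which tends to infinity by Lemma \ref{reg}. Hence $B\ge(1+\zeta/2)\log x-C$, and $e^{-B}$ is integrable.

In case (a) of Lemma \ref{reg}, the second claim in \eqref{hest} follows from $P'=o(1/y)$. In case (b), \eqref{Beq} gives $|P'|\le CD(y)/y^2$ with $D$ slowly varying, while the integral is $O(y^{1-\zeta})$.
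\end{proof}

Extend $h$ and $B$ to $[0,x_0]$ by setting $P=P_0$ there. Let $w$ be as in Theorem \ref{T3}. We write retentions as $u=b+t/y=b(1+t/x)$ and put, for $L>0$,
\[
\Lambda_L(x,u)=\frac{\E\big[V[x,uY];\,x-uY\le L\big]}{\Fb(y)},\qquad I_L=I_0(w)+\int_0^Le^{\gamma s}V(s)\,ds .
\]
We have $\Pro(x-uY\le s)=\Fb\big(y(x-s)/(x+t)\big)$. Since $q$ is slowly varying and $q(y)/b\to\gamma$, this probability divided by $\Fb(y)$ tends to $e^{\gamma(s+t)}$. Its derivative in $s$, divided by $\Fb(y)$, tends to $\gamma e^{\gamma(s+t)}$. Both limits are locally uniform in $(s,t)$. Consequently, uniformly for bounded $t$,
\begin{equation}\label{limits}
\Lambda_L(x,u)\to\gamma e^{\gamma t}I_L,\qquad y\,\sG(u,P)\to-\gamma\chi t ,
\end{equation}
where the second limit uses $\sG(b,P)=0$.

\begin{lemma}\label{expand}
Let $K\ge L$ and $\eps\in[0,1]$. Let $f=\rho h$, where $\rho\in C^1$ is bounded away from $0$ and $\infty$ and satisfies $|\rho'|\le\eps\rho/y$ on $[x_0,\infty)$. For $x>K$ the following holds.
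\begin{itemize}
\item[(a)] If $f\le V$ on $(0,K]$ and $0\le u\le\min(2b,1)$, then
\[
y\frac{\LL_K^uf}f\ge y\,\sG(u,P)+\frac{\lambda\Lambda_L(x,u)}{\rho(x)}-C\eps-o(1).
\]
\item[(b)] If $f\ge V$ on $(0,K]$ and $t=1/\gamma$, then
\[
y\frac{\LL_K^uf}f\le-\chi+\frac{e\lambda\gamma I_L+o(1)}{\rho(x)}+C\eps+C\,\frac{\sup\rho}{\inf\rho}\Big(\int_L^\infty e^{-B(s)}ds+o(1)\Big).
\]
\end{itemize}
Here $C$ does not depend on $K,L,\eps,\rho,u$. The terms $o(1)$ refer to $x\to\infty$ and are uniform in $K,\eps,\rho,u$.
\end{lemma}
\begin{proof}
The drift contributes $-c(u)P+O(\eps/y)$ to $\LL_K^uf/f$. Write $s=x-uY$. If $Y\le y/4$, then $s\ge x/2$ and $\rho(s)/\rho(x)=1+O(\eps Y/y)$. Note also that $\mu(y/4,\infty)=o(1/y)$.

(a) Since $P$ is nonincreasing, $h(s)/h(x)\ge e^{uPY}\ge e^{Y\min(uP,q(Y))}$. So
\[
\E[f(s)/f(x);\,Y\le y/4]\ge\sM(uP)-(C\eps+o(1))/y .
\]
Add the claims with $s\le L$ and discard all others.

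(b) The claims with $s\le L$ are covered by \eqref{limits}. For the others we may replace $V$ by $f$, and we split them into two types.

Let first $q(Y)<uP(s)$. For large $x$ this forces $Y>y_0$, because $uP(x-y_0)\to\alpha$. By monotonicity of $q$, the density of $s$ at such a point is
\[
\frac{q(Y)}u\,\Fb(Y)\le P_0\,\Fb(x/u)\,e^{sq(Y)/u}\le C\Fb(y)\,e^{sP(s)} .
\]
As $h(s)e^{sP(s)}=e^{-B(s)}$, these claims contribute at most $C\Fb(y)\sup\rho\int_L^\infty e^{-B}$ to the expectation of $f(s)$. This has to be multiplied by $\lambda y/f(x)=\lambda/(\rho(x)\Fb(y))$.

Let now $q(Y)\ge uP(s)$. Then $h(s)/h(x)\le e^{uYP(s)}\le e^{Yq(Y)}$. So the claims of this type with $Y>y/4$ contribute at most $(\sup\rho/\inf\rho)\,o(1/y)$ to the expectation of $f(s)/f(x)$. For $Y\le y/4$, the inequality $e^v-e^{v'}\le e^v(v-v')$ gives
\[
\frac{h(s)}{h(x)}\le e^{uP(x)Y}+e^{Yq(Y)}\,Y^2\sup_{[x/2,x]}|P'| .
\]
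Here $uP(x)\le q(Y)$. By \eqref{hest}, these claims contribute at most $\sM(uP)+(C\eps+o(1))/y$. Collecting the terms and using \eqref{limits} proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Upper bound.} First take $\rho$ constant and $\eps=0$. Choose $L$, then $K$ and then $\rho$ so large that $\rho h\ge V$ on $(0,K]$ and the bound in Lemma \ref{expand}(b) is negative for $x>K$. By Lemma \ref{comp}, $V\le\rho_0h$ for some constant $\rho_0$. Since $e^{\gamma s}h(s)\le e^{-B(s)}$, we get $I(w)<\infty$.

Put $\rho^*=e\lambda\gamma I(w)/\chi$ and let $\rho_2>\rho^*$. Because $\int^\infty dx/y=\infty$, for all $\eps>0$ and $K$ there is a function $\rho$ as in Lemma \ref{expand} that equals $\max(\rho_0,\rho_2)$ on $(0,K]$ and decreases to $\rho_2$. The ratio $\sup\rho/\inf\rho$ does not depend on $\eps$, $L$ or $K$. The first two terms in (b) add up to at most $-\chi(1-\rho^*/\rho_2)+o(1)$. So the bound is negative for $x>K$ if we take $\eps$ small, $L$ large and then $K$ large. Hence $\limsup V/h\le\rho^*$.

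\emph{Lower bound.} Let $0<\rho_1<\rho^*$. Choose $L$ such that $\vartheta=e\lambda\gamma I_L/(\chi\rho_1)>1$. We claim that
\[
y\,\sG(u,P)+\lambda\Lambda_L(x,u)/\rho_1
\]
exceeds a positive constant for all large $x$ and all $u\le\min(2b,1)$.
\begin{itemize}
\item Let $t\le-1$. By convexity, $\partial_u\sG(u,\gamma)\le-\gamma\chi$ on $[0,u^*]$. So $\partial_u\sG(u,P)\le-\gamma\chi/2$ on $[0,b]$ for large $x$, and $y\,\sG(u,P)\ge\gamma\chi/2$.
\item Let $0\le t\le x$. Then $y\,\sG(u,P)\ge-Ct$. Also $Q(y)-Q(x/u)\ge q(y)yt/(x+t)\ge\gamma t/3$, so $\Lambda_L\ge\wl e^{\gamma t/3}$. This settles all $t\in[T,x]$ for some fixed $T$.
\item For $-1\le t\le T$, the expression converges uniformly by \eqref{limits}, and the limit is $\chi(\vartheta e^{\gamma t-1}-\gamma t)\ge\chi\log\vartheta>0$.
\end{itemize}
Now take $\eps$ small and $K$ large. Let $\rho$ be a constant on $(0,K]$ that is so small that $\rho h\le V$ there, and let it increase to $\rho_1$ with $\rho'\le\eps\rho/y$. By Lemma \ref{expand}(a), $\LL^u_Kf\ge0$ for $u\le\min(2b,1)$. For $u>2b$, the claims that cause ruin suffice:
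\[
\frac{\LL_K^uf}f\ge-C+\frac{\lambda\wl\,\Fb(y/2)}{\rho_1\,y\Fb(y)}\ge-C+\frac{\lambda\wl\,e^{\gamma x/3}}{\rho_1\,y}\ge0 .
\]
Lemma \ref{comp} gives $\liminf V/h\ge\rho_1$, which completes the proof of \eqref{exact}.

\emph{Ruin laws.} Let $\psi_K(x,z)=\min(1,(x-K)^+)$ and $w_K^\pm=w(1\pm\psi_K/2)$. By \eqref{local} and dominated convergence, $I(w_K^\pm)\to I(w)\pm I_0(w)/2$ as $K\to\infty$. Moreover,
\[
V_{w_K^\pm}(x_n)\le\Phi_w^{u^n}(x_n)\Big(1\pm\frac12\int\psi_K\,d\pi_n\Big).
\]
Divide by $V_w(x_n)$, apply \eqref{exact}, and let first $n$ and then $K$ tend to infinity. The two signs give the two bounds in \eqref{escape}.

\emph{An oscillating ratio.} Consider penalties $\omega$ with values in $[1,2]$ that depend only on the surplus prior to ruin and equal $1$ on $[0,K_1]$. By \eqref{local} and dominated convergence, we can fix $K_1$ such that all of them satisfy
\[
0\le\int_0^\infty e^{\gamma s}\big(V_\omega(s)-V_1(s)\big)ds\le\frac1{2\gamma}.
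\]
Put $\varpi=1/(\gamma I(1))$. By \eqref{exact}, $\lim V_\omega/V_1\ge1+\varpi$ if $\omega$ is eventually $2$, and $\lim V_\omega/V_1\le1+\varpi/2$ if $\omega$ is eventually $1$.

We let $\omega$ switch continuously between these two values, at places chosen inductively. After the $j$-th switch, pick $x_j>j$ at which the ratio for the current penalty is within $\varpi/10$ of its limit. By \eqref{local}, we can place the next switch so far out that all later changes together move the ratio at $x_j$ by less than $\varpi/10$. For the resulting penalty $w'$, the ratios at the points $x_j$ are alternately above $1+0.8\varpi$ and below $1+0.7\varpi$.
\end{proof}

\section{Examples}
We use the expected value principle of Remark \ref{ev}.

\subsection{Exponential Claims}
Here $M(\alpha)=\infty$, so $u^*\gamma<\alpha$. For every penalty we get $V_w(x)\sim C(w)e^{-\gamma x}$ and
\[
u_w(x)\to u^*=\min\Big\{1,\ \frac{\lambda(\theta-\eta)\big(1-(1+\theta)^{-1/2}\big)}{\delta+\lambda(\sqrt{1+\theta}-1)^2}\Big\}.
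\]
The fraction is the value that \cite{pt} derived from constant strategies.

\subsection{Pareto Claims and Other Heavy Tails}
For every heavy tail and every penalty, $V_w'/V_w\to-\delta/a$ and $u_w\to0$. So the optimal net premium is negative at all large reserves. \cite{pt} observed negative premiums numerically for Pareto claims and a steep penalty. By Theorem \ref{T1}, they also occur for $w\equiv1$.

Pareto, lognormal and heavy tailed Weibull distributions satisfy (ii), so they have the properties (U) and (T). The tails $\Fb(y)=\exp(-y/(\log y)^r)$, for large $y$ and $r>0$, are heavy and regular. By Corollary \ref{C}, they have these properties if and only if $r>1$.

\subsection{Tempered Pareto Claims}
Let $\Fb(y)=(1+y)^{-k}e^{-\alpha y}$ with $\alpha>0$ and $k>0$. For $k\le2$ we have $M'(\alpha)=\infty$, so (i) holds by \eqref{foc}. For $k>2$ the distribution is regular and Remark \ref{ev} decides. Its conditions hold for all small $\alpha>0$, because $M'(\alpha)/\E Y\to1$ and $\kappa(1,\alpha)\to0$ as $\alpha\downarrow0$. Thus an arbitrarily slight tempering of such a Pareto tail destroys (U) and (T).

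Under \eqref{B}, equation \eqref{Beq} takes the form
\[
xB'=(c_1+o(1))\big((k-1)\log x+c_2+o(1)-B\big)
\]
with constants $c_1>0$ and $c_2$. Hence $B-(k-1)\log x$ converges and $xB'\to k-1$. This gives $x(P-\gamma)=x\int_x^\infty B'(s)s^{-1}ds\to k-1$. As $-\log h=B+xP$, we obtain for the penalties of Theorem \ref{T3}
\[
V_w(x)\sim c_3\,I(w)\,x^{1-k}e^{-\gamma x},
\]
where $c_3>0$ does not depend on $w$.

\subsection{A Note on the Assumptions}
Regularity is used only in case (iii) and in Theorem \ref{T3}, and hence in Corollary \ref{C}. For distributions that are not regular and satisfy neither (i) nor (ii), Theorem \ref{T1} applies, but we do not decide (U) and (T). Unbounded penalties, other treaties and the case $\delta=0$ are not covered.

\begin{thebibliography}{99}
\bibitem[Asmussen and Kl\"uppelberg(1996)]{ak} S.~Asmussen and C.~Kl\"uppelberg. Large deviations results for subexponential tails, with applications to insurance risk. \emph{Stochastic Processes and their Applications}, 64, 1996.
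\bibitem[Azcue and Muler(2014)]{am} P.~Azcue and N.~Muler. \emph{Stochastic Optimization in Insurance: A Dynamic Programming Approach}. Springer, 2014.
\bibitem[Barles and Perthame(1987)]{bp} G.~Barles and B.~Perthame. Discontinuous solutions of deterministic optimal stopping time problems. \emph{RAIRO Mod\'elisation Math\'ematique et Analyse Num\'erique}, 21, 1987.
\bibitem[Bingham et~al.(1987)]{bgt} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem[Gerber and Shiu(1998)]{gs} H.~U. Gerber and E.~S.~W. Shiu. On the time value of ruin. \emph{North American Actuarial Journal}, 2, 1998.
\bibitem[Griffin et~al.(2012)]{gms} P.~S. Griffin, R.~A. Maller and K.~van Schaik. Asymptotic distributions of the overshoot and undershoots for the L\'evy insurance risk process in the Cram\'er and convolution equivalent cases. \emph{Insurance: Mathematics and Economics}, 51, 2012.
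\bibitem[Hald and Schmidli(2004)]{hald} M.~Hald and H.~Schmidli. On the maximisation of the adjustment coefficient under proportional reinsurance. \emph{ASTIN Bulletin}, 34, 2004.
\bibitem[Hipp and Schmidli(2004)]{hippschmidli} C.~Hipp and H.~Schmidli. Asymptotics of ruin probabilities for controlled risk processes in the small claims case. \emph{Scandinavian Actuarial Journal}, 2004.
\bibitem[Klinge and Schmeck(2026)]{klinge} J.~Klinge and M.~D. Schmeck. Optimal dynamic prevention in the classical risk model. arXiv:2612.10829, 2026.
\bibitem[Kl\"uppelberg et~al.(2004)]{kkm} C.~Kl\"uppelberg, A.~E. Kyprianou and R.~A. Maller. Ruin probabilities and overshoots for general L\'evy insurance risk processes. \emph{Annals of Applied Probability}, 14, 2004.
\bibitem[Palmowski and Rolski(2002)]{pr} Z.~Palmowski and T.~Rolski. A technique for exponential change of measure for Markov processes. \emph{Bernoulli}, 8, 2002.
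\bibitem[Pitman(1980)]{pitman} E.~J.~G. Pitman. Subexponential distribution functions. \emph{Journal of the Australian Mathematical Society, Series A}, 29, 1980.
\bibitem[Preischl and Thonhauser(2018)]{pt} M.~Preischl and S.~Thonhauser. Optimal reinsurance for Gerber-Shiu functions in the Cram\'er-Lundberg model. arXiv:1809.00990, 2018.
\bibitem[Schmidli(2004)]{schmidli04} H.~Schmidli. Asymptotics of ruin probabilities for risk processes under optimal reinsurance and investment policies: the large claim case. \emph{Queueing Systems}, 46, 2004.
\bibitem[Schmidli(2008)]{schmidli08} H.~Schmidli. \emph{Stochastic Control in Insurance}. Springer, 2008.
\bibitem[Tang and Wei(2010)]{tangwei} Q.~Tang and L.~Wei. Asymptotic aspects of the Gerber-Shiu function in the renewal risk model using Wiener-Hopf factorization and convolution equivalence. \emph{Insurance: Mathematics and Economics}, 46, 2010.
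\bibitem[Waters(1983)]{waters} H.~R. Waters. Some mathematical aspects of reinsurance. \emph{Insurance: Mathematics and Economics}, 2, 1983.
\end{thebibliography}
\end{document}
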